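# A Characterization of the Lipschitz Dependence of Finitely Many Stationary Points under an Arbitrary Convex Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the first order conditions of a finite-dimensional program, or variational inequality, with a constraint $g(x,\alpha)\in C$, where $C$ is any closed convex set. The data of the system are Lipschitzian, and the perturbations include tilts and translations of $C$. We give necessary and sufficient conditions for the stationary points near a given one to form an unordered $d$-tuple which is Lipschitzian in the parameters. Neither uniqueness of the multiplier nor minimality is assumed, and every $d$ occurs. For smooth data, $d=1$ whenever $C$ is a product of cone-reducible sets, planar sets and three-dimensional cones. If moreover the projection on $C$ is directionally differentiable, as it is for the usual cones, including the exponential and power cones, then the Aubin property of the stationary points already implies their local uniqueness.

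## 1. Introduction

Throughout, $U\subset\mathbb R^k$ and $V\subset\mathbb R^\ell$ are open, and $C\subset\mathbb R^m$ is nonempty, closed and convex. We write $\pi$ for the projection on $C$ and $N(C,p)$ for the normal cone at $p$, which is empty if $p\notin C$. Given $f:U\times V\to\mathbb R$, $g:U\times V\to\mathbb R^m$ and a parameter $z=(\alpha,v,u)$ in $V\times\mathbb R^k\times\mathbb R^m$, the problem is:

$$(1.1)\qquad \text{minimize locally } f(x,\alpha)-\langle v,x\rangle \quad\text{subject to}\quad g(x,\alpha)+u\in C,\ x\in U.$$

Let $D$ denote differentiation in $x$. The first order conditions of (1.1) are the case $F=Df$ of the system

$$(1.2)\qquad F(x,\alpha)+Dg(x,\alpha)^T\lambda=v,\qquad \lambda\in N(C,\,g(x,\alpha)+u),$$

in which $F:U\times V\to\mathbb R^k$ need not be a gradient. If $(x,\lambda)$ solves (1.2), we call $x$ a stationary point and $\lambda$ a multiplier. The set of stationary points is denoted by $S(z)$.

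Cornet and Laroque [1982] proved, for $F=Df$ and arbitrary $C$, that the solution of (1.2) is locally unique and Lipschitzian. They assume that $Dg$ is onto, which forces a unique multiplier, and that the Hessian of the Lagrangian is positive definite on $\{Df\}^\perp$, which forces a local minimum.

We keep $C$ arbitrary and replace both hypotheses by conditions which are necessary and sufficient. These allow saddle points and nonunique multipliers. The stationary point may then split into $d$ points which depend, as an unordered tuple, in a Lipschitzian way on $z$. Section 2 states this result, together with conditions under which $d=1$. Section 3 contains the proofs.

Clarke's implicit function theorem, used by Cornet and Laroque, is not available here, because the Jacobians of the system may be singular on an open set. We eliminate the multipliers by means of a monotone auxiliary system. An absolute continuity argument shows that the singular Jacobians can then be ignored. What remains is a mapping of bounded length distortion in the sense of Martio and Väisälä [1988].

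We close with a comparison with earlier work. For the pair $(x,\lambda)$, exact conditions are known when $C$ is polyhedral (Robinson [1980], Dontchev and Rockafellar [1996]), and for arbitrary $C$ at local minima (Benko and Rockafellar [2024], Gfrerer and Outrata [2026]). The closest work is Ma and Sun [2026]. They prove that the Aubin property of the pair implies its uniqueness when $C$ is $C^2$-cone reducible, and they give a two-valued example for a nonreducible set. All these properties of the pair entail a unique multiplier. Theorem 2.2, which uses the index theorem of Ma and Sun, removes this restriction and admits nonreducible factors. For definable subdifferentials, see also Ouyang and Milzarek [2026].

For $x$ alone, Levy, Poliquin and Rockafellar [2000] and Benko and Rockafellar [2026] characterize stable minima by generalized derivatives of set-valued mappings. For finitely many inequalities, Klatte and Kummer [2005] characterize stable stationary points, and constant rank conditions give sufficient criteria (Ralph and Dempe [1995], Lu [2010]). Criteria based on signs of determinants and on the degree go back to Kojima [1980]; Gowda [2004] treats nonsingular semismooth systems. Theorem 2.1 uses only ordinary Jacobians and requires no semismoothness. Our auxiliary mappings are variants of the localized normal map of Robinson [2004] and of the proximal regularization of Rockafellar [1976].

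## 2. Statement of the Theorems

The following assumption is in force throughout.

**Assumption (A.1):** The mapping $g$ is differentiable in $x$, and $F$, $g$, $Dg$ are Lipschitzian on $U\times V$. The point $\bar x$ belongs to $S(\bar z)$, where $\bar z=(\bar\alpha,0,0)$.

Let $\bar p=g(\bar x,\bar\alpha)$, and let $\Lambda$ be the set of multipliers of $\bar x$. Following Cornet and Laroque, we represent the pairs $(p,\lambda)$ with $\lambda\in N(C,p)$ by $p=\pi(\mu)$, $\lambda=\mu-\pi(\mu)$. Then (1.2) reads $\Phi(\alpha,x,\mu)=z$, where

$$\Phi(\alpha,x,\mu)=\big(\alpha,\ F(x,\alpha)+Dg(x,\alpha)^T(\mu-\pi(\mu)),\ \pi(\mu)-g(x,\alpha)\big).$$

The point $\bar x$ corresponds to the set $\Sigma=\{\bar\alpha\}\times\{\bar x\}\times(\bar p+\Lambda)$.

At almost every $(\alpha,x,\mu)$, the mappings $F$, $g$, $Dg$ and $\pi$ are differentiable. At such a point, the Jacobian of the last two components of $\Phi$ with respect to $(x,\mu)$ is

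$$M=\begin{bmatrix}Q&A^T(I-\Delta)\\-A&\Delta\end{bmatrix},\qquad Q=DF+\sum_i\lambda_iD^2g_i,\quad A=Dg,\quad \Delta=\pi'(\mu).$$

We call the point *regular* if, in addition, $[A\ \ \Delta]$ has rank $m$. Put $P=[I_k\ \ 0]$.

**Assumption (A.2)** (Robinson's qualification)**:** If $\lambda\in N(C,\bar p)$ and $Dg(\bar x,\bar\alpha)^T\lambda=0$, then $\lambda=0$.

**Assumption (A.3):** There are $s\in\{-1,1\}$, a constant $\kappa$ and a neighborhood of $\Sigma$ at almost every regular point of which
$$s\det M>0\qquad\text{and}\qquad\|PM^{-1}\|\le\kappa .$$

Only the first $k$ rows of $M^{-1}$ are required to be bounded, and nothing is asked at the nonregular points. When $C$ is an orthant, (A.3) concerns only the Hessians bordered by linearly independent families of constraint gradients.

The distance between two unordered $d$-tuples $[x_1,\dots,x_d]$ and $[x'_1,\dots,x'_d]$ is $\min_\sigma\max_j\|x_j-x'_{\sigma(j)}\|$, the minimum being over permutations. We say that $S$ has the *Aubin property* if there is a constant $\kappa$ such that
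$$\operatorname{dist}(x,S(z'))\le\kappa\|z-z'\|$$
for all $z,z'$ near $\bar z$ and all $x\in S(z)$ near $\bar x$.

**Theorem 2.1:** *Under (A.1), the following assertions are equivalent.*

*(a) Assumptions (A.2) and (A.3) hold.*

*(b) There are $d\ge1$, neighborhoods $U_1$ of $\bar x$ and $Z_1$ of $\bar z$, and a Lipschitzian mapping $z\mapsto[x_1(z),\dots,x_d(z)]$ on $Z_1$ such that*
$$S(z)\cap U_1=\{x_1(z),\dots,x_d(z)\},\qquad x_1(\bar z)=\dots=x_d(\bar z)=\bar x .$$

*(c) $S$ has the Aubin property and, for some neighborhood $U_1$ of $\bar x$, the set $S(z)\cap U_1$ is finite for all $z$ near $\bar z$.*

*When they hold, the tuple in (b) can be chosen with the following properties.*

*(i) For almost every $z$, its entries are distinct and each has exactly one multiplier.*

*(ii) $d$ is the absolute value of the Brouwer degree of $\Phi$ at $\bar z$ on small neighborhoods of $\Sigma$.*

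*(iii) The constants $\kappa$ admissible in (A.3) are exactly its Lipschitz constants with respect to $(v,u)$ on neighborhoods of $\bar z$.*

Thus the stationary point is locally unique and Lipschitzian in $z$ if and only if (A.2) and (A.3) hold and the degree is $\pm1$. Every $d$ occurs, already with $F=Df$, $f$ quadratic, $g$ the identity and $C\subset\mathbb R^3$ semialgebraic (Remark 3.7).

For a large class of sets, the condition on the degree is superfluous. Let $\partial_B\pi(\mu)$ be the set of limits of the Jacobians $\pi'(\mu^j)$ as $\mu^j\to\mu$. We call $C$ *elementary* at $(p,\lambda)$, where $\lambda\in N(C,p)$, if at least one of the following holds:

- (E1) $\lambda=0$.
- (E2) $C$ is $C^2$-cone reducible at $p$: some $C^2$ diffeomorphism $\Xi$ from a neighborhood of $p$ onto a neighborhood of $\Xi(p)=0$ maps $C$ locally onto a closed convex cone.
- (E3) Any two elements of $\partial_B\pi(p+\lambda)$ differ by a matrix of rank at most one.

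Polyhedra and the Lorentz and semidefinite cones satisfy (E2) everywhere (Bonnans and Shapiro [2000]). Every closed convex subset of $\mathbb R^2$ and every closed convex cone in $\mathbb R^3$ is elementary everywhere (Remark 3.6).

**Assumption (A.4):** $F(\cdot,\bar\alpha)$ and $Dg(\cdot,\bar\alpha)$ are continuously differentiable. Moreover $C=C_1\times\dots\times C_r$ and, for at least one $\bar\lambda\in\Lambda$, each $C_i$ is elementary at $(\bar p_i,\bar\lambda_i)$.

**Assumption (A.5):** The mapping $\pi$ and, for every $\alpha$, the mappings $F(\cdot,\alpha)$ and $Dg(\cdot,\alpha)$ are directionally differentiable.

**Theorem 2.2:** *Assume (A.1).*

*(i) Under (A.2), (A.3) and (A.4), assertion (b) holds with $d=1$.*

*(ii) Under (A.5), the Aubin property alone is equivalent to (a), (b) and (c).*

*Hence, under (A.4) and (A.5), the stationary point is locally unique and Lipschitzian in $z$ if and only if $S$ has the Aubin property, and if and only if (A.2) and (A.3) hold.*

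If $C$ is definable in the real exponential field, then $\pi$ is directionally differentiable: this structure is o-minimal, so bounded definable difference quotients converge (van den Dries [1998]). Therefore, when $F$ and $Dg$ are $C^1$ in $x$, the last assertion applies to every product of polyhedra and Lorentz, semidefinite, exponential and three-dimensional power cones.

We do not decide whether finiteness can be deleted from (c) without (A.5). In particular, the related conjecture of Drusvyatskiy, Mordukhovich and Nghia [2014] on local minima is not settled here.

It remains to return to problem (1.1).

**Corollary 2.3:** *Assume (A.1), (A.2) and (A.3), with $F=Df$. If $\bar x$ is a local minimum of (1.1) at $\bar z$, then (b) holds with $d=1$, whatever $C$ may be. For $z$ near $\bar z$, the stationary point $x(z)$ minimizes (1.1) on a fixed neighborhood of $\bar x$.*

This contains the theorem of Cornet and Laroque, read with second derivatives continuous at $(\bar x,\bar\alpha)$, as its proof requires. That proof shows that $M$ is nonsingular for all $\Delta$ in the convex hull of $\partial_B\pi(\bar p+\bar\lambda)$, which gives (A.3). The multiplier $(AA^T)^{-1}A(v-F)$ is then Lipschitzian along with $x$.

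## 3. Proofs

We shall factor $\Phi$ as $\Psi\circ\Theta$. The mapping $\Theta$ collapses each set of multipliers to a point, and the fibers of $\Psi$ correspond to the sets of stationary points.

We begin with some definitions. Let $G$ be a continuous mapping from an open set $O\subset\mathbb R^n$ to $\mathbb R^n$. It is *discrete* if each $y$ is isolated in $G^{-1}(G(y))$. At such a point, $i(G,y)$ denotes the local degree, or index. We use the following standard properties.

- (I1) If $G'(y)$ exists and is invertible, then $i(G,y)$ is the sign of its determinant.
- (I2) If $H$ is continuous, and $\|G(y')-G(y)\|\ge\gamma\|y'-y\|$ and $\|H(y')-H(y)\|\le\frac\gamma2\|y'-y\|$ for $y'$ near $y$, then $i(G+H,y)=i(G,y)$.
- (I3) If $G(a,b)=(a,h(a,b))$, then $i(G,(a,b))=i(h(a,\cdot),b)$.
- (I4) A continuous injective mapping is open and has index $\pm1$. Composition with it preserves $|i|$.

We call $G$ *coherent* if it is Lipschitzian and, almost everywhere, $G'$ has a uniformly bounded inverse and a determinant of fixed sign $s$. This property is preserved by bi-Lipschitzian changes of variables on connected open sets.

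The next theorem collects the known results that we need.

**Theorem 3.1:**

*(i) (Reshetnyak's theorem, see Rickman [1993, Ch. I]; Martio and Väisälä [1988, §2].) A coherent mapping is open and discrete, and $s\,i(G,y)\ge1$ for all $y$. There is $\gamma>0$ such that every $y$ has a neighborhood on which $\|G(y')-G(y)\|\ge\gamma\|y'-y\|$.*

*(ii) (Černavskiĭ's theorem, see Väisälä [1966].) If $O$ is connected and $G$ is open and discrete, then $i(G,\cdot)$ is everywhere positive or everywhere negative.*

*(iii) (Fusek [2001].) If $G$ is Lipschitzian and directionally differentiable, and $G^{-1}$ has the Aubin property at $(G(y),y)$, then $y$ is isolated in $G^{-1}(G(y))$.*

*(iv) (Ma and Sun [2026, Theorem 3.4].) Let $\Pi$ be the projection on a closed convex set containing $\bar y$, and let $E_1,E_2$ be square matrices. If $y\mapsto E_1y+E_2\Pi(y)$ is open and discrete near $\bar y$, then its index at $\bar y$ is $\pm1$.*

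We also recall that a Lipschitzian mapping of $\mathbb R^n$ maps null sets to null sets. By the area formula, the image of the set where its Jacobian is singular is null as well.

Four lemmas precede the proofs of the theorems. The first is a routine consequence of Theorem 3.1(i).

**Lemma 3.2:** *Let $G$ be coherent near $\bar y$, let $d=|i(G,\bar y)|$, and let $O$ be a small ball around $\bar y$. List the points $y\in G^{-1}(z)\cap O$, each repeated $|i(G,y)|$ times. For $z$ near $G(\bar y)$, this is a $d$-tuple which is Lipschitzian in $z$. Its entries are distinct for almost every $z$.*

**Proof:** Take $O$ so that $\bar y$ is the only preimage of $G(\bar y)$ in $\bar O$. Let $Z$ be an open ball around $G(\bar y)$ disjoint from $G(\partial O)$. For $z\in Z$, the preimages in $O$ are finite in number. Their indices have the same sign and sum to $i(G,\bar y)$, so the list has $d$ entries.

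Apply the same argument around each preimage $y$ of $z$. For $z'$ near $z$, exactly $|i(G,y)|$ entries of the list of $z'$ are near $y$, and they are within $\|z'-z\|/\gamma$ of $y$. So the distance between the two lists is at most $\|z'-z\|/\gamma$. Since this holds near every $z\in Z$, it extends along segments to all pairs in $Z$.

For almost every $z$, (I1) applies at all the preimages, which gives the last assertion. ∎

In the next three lemmas we assume (A.1) and (A.2). If $(z^j,x^j)\to(\bar z,\bar x)$ and $\lambda^j$ is a multiplier of $x^j\in S(z^j)$, then $(\lambda^j)$ is bounded. Otherwise a cluster point of $\lambda^j/\|\lambda^j\|$ along an unbounded subsequence would contradict (A.2). Hence $\Lambda$ is compact and convex, and

$$(3.1)\qquad\operatorname{dist}(\lambda^j,\Lambda)\to0 .$$

Let $\Omega=V_0\times B\times W$ be a product of bounded open convex sets, with $\Sigma\subset\Omega$ and $\bar\Omega\subset V\times U\times\mathbb R^m$. To $\omega=(\alpha,x,\mu)\in\bar\Omega$ we attach $\lambda=\mu-\pi(\mu)$ and $(\alpha,v,u)=\Phi(\omega)$. Let $R$ bound $\|\lambda\|$ on $\bar\Omega$, and let $L$ be a Lipschitz constant of $F$ and $Dg$. Fix $\bar\lambda\in\Lambda$ and put, for $0\le\varepsilon\le1$,

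$$\rho=1+L(1+R),\qquad w=v+\rho(x-\bar x),\qquad\Theta_\varepsilon(\omega)=(\alpha,\,w,\,u+\varepsilon(\lambda-\bar\lambda)).$$

We write $\Theta=\Theta_0$. These mappings are considered on $\bar\Omega$ only.

**Lemma 3.3:**

*(i) For two points of $\bar\Omega$ with the same $\alpha$,*
$$(3.2)\qquad\|x-x'\|^2\le\langle w-w',x-x'\rangle+\langle\lambda-\lambda',u-u'\rangle .$$
*For $\varepsilon>0$ and fixed $\alpha$, the mapping $\Theta_\varepsilon$ is bi-Lipschitzian.*

*(ii) There is an open ball $Y$ around $\bar z$ such that, for $y\in Y$, the fiber $\Theta^{-1}(y)$ is a nonempty convex subset of $\Omega$, all of whose points have the same $x=X(y)$. The fiber is upper semicontinuous in $y$, the mapping $X$ is continuous, and $\Theta^{-1}(\bar z)=\Sigma$.*

*(iii) Put $\Psi(y)=y-(0,\rho(X(y)-\bar x),0)$. Then $\Phi=\Psi\circ\Theta$ on $\Theta^{-1}(Y)$, and $X(y)\in S(\Psi(y))$. Conversely, let $x\in S(z)$ with $(z,x)$ near $(\bar z,\bar x)$, and let $y=z+(0,\rho(x-\bar x),0)$. Then $X(y)=x$, $\Psi(y)=z$, and every multiplier of $x$ occurs in $\Theta^{-1}(y)$.*

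**Proof:** (i) Write $\delta$ for differences between the two points. Both $Dg(x,\alpha)\delta x$ and $Dg(x',\alpha)\delta x$ are within $\frac L2\|\delta x\|^2$ of $\delta g$. Hence
$$\langle\delta v,\delta x\rangle\ge\langle\delta\lambda,\delta g\rangle-L(1+R)\|\delta x\|^2 .$$
Monotonicity of the normal cone gives $\langle\delta\lambda,\delta g+\delta u\rangle\ge0$, and (3.2) follows. With $\zeta=u+\varepsilon(\lambda-\bar\lambda)$, it becomes

$$(3.3)\qquad\|\delta x\|^2+\varepsilon\|\delta\lambda\|^2\le\langle\delta w,\delta x\rangle+\langle\delta\lambda,\delta\zeta\rangle .$$

So for $\varepsilon>0$ the vectors $x$, $\lambda$, $u$ and $\mu=g(x,\alpha)+u+\lambda$ are Lipschitzian functions of $(w,\zeta)$.

(ii) Suppose $\Theta_\varepsilon(\omega)=\bar z$. Compare $\omega$ with $(\bar\alpha,\bar x,\bar p+\bar\lambda)$ in (3.3). We get $x=\bar x$ and $\varepsilon(\lambda-\bar\lambda)=0$, so $\omega\in\Sigma$. The degree of $\Theta_\varepsilon$ on $\Omega$ at $\bar z$ is therefore independent of $\varepsilon\in[0,1]$. It is $\pm1$, because $\Theta_1$ is injective.

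Consequently $\Theta(\Omega)$ contains every ball $Y$ around $\bar z$ disjoint from $\Theta(\partial\Omega)$. By (3.2), $x$ is constant on each fiber. The fiber is then the intersection of $\bar\Omega$ with a translate of a set of multipliers, so it is convex. The continuity assertions follow from the compactness of $\bar\Omega$.

(iii) This follows from the definitions and, for the converse, from (3.1). ∎

**Lemma 3.4:** *Put $M_\rho=M+\rho P^TP$.*

*(i) At a point of $\Omega$ where $M$ is defined, $\det M_\rho>0$ if the point is regular, and $\det M_\rho=0$ otherwise.*

*(ii) Let $\omega$ be regular and $y=\Theta(\omega)\in Y$. Then $\Theta^{-1}(y)=\{\omega\}$, and $X$ and $\Psi$ are differentiable at $y$. With respect to $(w,u)$, the Jacobian of $X$ is $PM_\rho^{-1}$, and that of the last two components of $\Psi$ is $J=MM_\rho^{-1}$.*

*(iii) $X$ is absolutely continuous on every segment of $Y$ along which $\alpha$ is constant.*

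**Proof:** (i) The projection is nonexpansive and is the gradient of a convex function. So $\Delta$ is symmetric, with eigenvalues in $[0,1]$. Differentiating (3.2), we obtain

$$(3.4)\qquad M_\rho(h,c)=(a,0)\quad\Longrightarrow\quad\|h\|\le\|a\| .$$

The kernel of $M_\rho$ therefore consists of the vectors $(0,c)$ with $\Delta c=0$ and $A^Tc=0$. It is trivial exactly at the regular points.

For the sign, note that the Jacobian of $\Theta_\varepsilon$ in $(x,\mu)$ is $M_\rho$ with its lower right block replaced by $\Delta+\varepsilon(I-\Delta)$. It is invertible for $0<\varepsilon\le1$ by Lemma 3.3(i). At $\varepsilon=1$ its determinant is
$$\det\big(Q+\rho I+A^T(I-\Delta)A\big).$$
This is positive, since $\|Q\|\le\rho-1$ makes the symmetric part of the matrix positive definite. Letting $\varepsilon\to0$ gives $\det M_\rho\ge0$.

(ii) Since $\Theta'(\omega)$ is invertible, $\omega$ is isolated in its fiber. The fiber is convex, so it is $\{\omega\}$. By upper semicontinuity, any $\omega'\in\Theta^{-1}(y')$ tends to $\omega$ as $y'\to y$. Hence
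$$\omega'-\omega=\Theta'(\omega)^{-1}(y'-y)+o(\|y'-y\|),$$
and both formulas follow, using $\Psi(y')=\Phi(\omega')$.

(iii) Let $y_t=y+t(0,e_1,e_2)$ for $0\le t\le1$. Put $x_t=X(y_t)$, choose a multiplier $\lambda_t$ in each fiber, and let $b(t)=\langle e_1,x_t\rangle+\langle e_2,\lambda_t\rangle$. For $t<t'$, (3.2) gives
$$\|x_{t'}-x_t\|^2\le(t'-t)\,(b(t')-b(t)).$$
Thus $b$ is nondecreasing. For disjoint intervals $(t_j,t'_j)$, the Cauchy–Schwarz inequality yields
$$\sum_j\|x_{t'_j}-x_{t_j}\|\le(b(1)-b(0))^{1/2}\Big(\sum_j(t'_j-t_j)\Big)^{1/2}.\qquad∎$$

For $\varepsilon>0$, let $X_\varepsilon$ be the $x$-component of $\Theta_\varepsilon^{-1}$. It is defined on the open set $\Theta_\varepsilon(\Omega)$.

**Lemma 3.5:** *Suppose that $X$ is Lipschitzian on $Y$ with constant $L'$. Let $\omega^0\in\Omega$ satisfy $\Theta(\omega^0)=(\alpha,w^0,u^0)\in Y$ and $\Theta_\varepsilon(\omega^0)=(\alpha,w^0,\zeta)$. Then, for $w$ near $w^0$,*
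$$\|X_\varepsilon(\alpha,w,\zeta)-X(\alpha,w,u^0)\|\le L'\sqrt\varepsilon\,\|w-w^0\| .$$

**Proof:** Let $\omega=\Theta_\varepsilon^{-1}(\alpha,w,\zeta)$, with its attached vectors $u$ and $\lambda$. Then $X_\varepsilon(\alpha,w,\zeta)=X(\alpha,w,u)$. By (3.3) with $\delta\zeta=0$, we have $\|\delta x\|\le\|\delta w\|$ and $\varepsilon\|\delta\lambda\|^2\le\|\delta w\|^2$. Hence $\|u-u^0\|=\varepsilon\|\delta\lambda\|\le\sqrt\varepsilon\,\|w-w^0\|$. ∎

In what follows, the ball $Y$ is shrunk whenever necessary.

**Proof of Theorem 2.1:**

*(a) implies (b).* Take $Y$ so that $\Theta^{-1}(Y)$ lies in the neighborhood given by (A.3). Call $y\in Y$ *good* if its fiber is a regular point at which the inequalities of (A.3) hold. By Lemma 3.4(i), the image under $\Theta$ of the nonregular points is null, and so is the image of the exceptional set in (A.3). By Lemma 3.4(ii), almost every $y$ is therefore good.

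We first show that $X$ is Lipschitzian. At a good point, let $e\in\mathbb R^{k+m}$, $(h,c)=M_\rho^{-1}e$ and $(h',c')=M^{-1}e$. Then
$$M_\rho(h'-h,\,c'-c)=(\rho h',0).$$
By (3.4), $\|h'-h\|\le\rho\|h'\|$, so that $\|PM_\rho^{-1}\|\le(1+\rho)\kappa$.

By Fubini's theorem, almost every line of direction $(0,e)$ meets $Y$ in a segment almost all of whose points are good. On such a segment, Lemma 3.4(iii) shows that $X$ has Lipschitz constant $(1+\rho)\kappa$. By continuity, the same holds on every segment of this direction. So $X$ is Lipschitzian in $(w,u)$, uniformly in $\alpha$.

Now let $y=(\alpha,w,u)$ and $y'=(\alpha',w,u)$ be near $\bar z$, and write $y=\Theta(\alpha,x,\mu)$. The point $y''=\Theta(\alpha',x,\mu)$ has first component $\alpha'$ and satisfies $X(y'')=X(y)$. Since $\|y''-y'\|$ is at most a constant times $\|\alpha-\alpha'\|$, the mapping $X$ is Lipschitzian in $\alpha$ too.

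Hence $\Psi$ is Lipschitzian near $\bar z$. At a good point, $\Psi'$ is block triangular with diagonal blocks $I$ and $J$. The determinant of $J$ has sign $s$, and
$$J^{-1}=I+\rho P^TPM^{-1}$$
is uniformly bounded. So $\Psi$ is coherent.

Let $[y_1(z),\dots,y_d(z)]$ be the tuple given by Lemma 3.2, with $d=|i(\Psi,\bar z)|$, and put $x_j(z)=X(y_j(z))$. Choose $U_1$ and $Z_1$ so small that, by Lemma 3.3(iii), every point of $S(z)\cap U_1$ is one of the $x_j(z)$. Then shrink $Z_1$ so that all the $x_j(z)$ lie in $U_1$. This gives (b).

For almost every $z$, all the $y_j(z)$ are good and distinct. Since $y_j(z)$ is determined by $z$ and $x_j(z)$, this proves (i). For such $z$ close to $\bar z$, the mapping $\Phi$ has exactly $d$ preimages near $\Sigma$, each of index $s$. This proves (ii).

At the same $z$, each entry $x_j$ is differentiable, with Jacobian $PM_\rho^{-1}J^{-1}=PM^{-1}$ in $(v,u)$. The tuple is Lipschitzian, so the Fubini argument above shows that $\kappa$ is a Lipschitz constant in $(v,u)$. This is one half of (iii).

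*(b) implies (c).* This is immediate.

*(c) implies (a).* Let $\lambda\in N(C,\bar p)$ satisfy $Dg(\bar x,\bar\alpha)^T\lambda=0$. For small $t>0$, the Aubin property gives $x_t\in S(\bar\alpha,0,t\lambda)$ with $x_t-\bar x=O(t)$. Then
$$0\ge\langle\lambda,\ g(x_t,\bar\alpha)+t\lambda-\bar p\rangle=t\|\lambda\|^2+O(t^2).$$
So $\lambda=0$. Thus (A.2) holds and the lemmas apply.

Let $\kappa'$ be a constant for the Aubin property. By Lemma 3.3(iii), for $y$ and $z'$ near $\bar z$ there is $y'$ such that

$$(3.5)\qquad\Psi(y')=z',\qquad\|y'-y\|\le(1+\rho\kappa')\,\|z'-\Psi(y)\| .$$

So $\Psi$ is open on $Y$. It is discrete by the finiteness assumption. By Theorem 3.1(ii), its index has a constant sign $s$.

Let $\omega$ be a regular point of $\Theta^{-1}(Y)$, which is a neighborhood of $\Sigma$, and let $y=\Theta(\omega)$. Let $\kappa$ be an Aubin constant for variations of $(v,u)$ alone. Given $e$, there are points $y_t=y+O(t)$ such that
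$$\Psi(y_t)=\Psi(y)+t(0,e),\qquad\|X(y_t)-X(y)\|\le\kappa t\|e\| .$$
Divide by $t$, pass to a subsequence and use Lemma 3.4(ii). We obtain $e'$ with $Je'=e$ and $\|PM_\rho^{-1}e'\|\le\kappa\|e\|$.

Hence $J$ and $M$ are invertible, and $\|PM^{-1}\|\le\kappa$. By (I1) and Lemma 3.4(i), $\det M$ has sign $s$. This proves (A.3) and the other half of (iii). ∎

**Proof of Theorem 2.2:**

(i) We take for $\bar\lambda$ the multiplier of (A.4). We fix $\alpha=\bar\alpha$ and omit it from the notation. By the preceding proof, $X$ is Lipschitzian and $\Psi$ is coherent. Let $\gamma$ be the constant of Theorem 3.1(i) for $\Psi$, and choose $\varepsilon\in(0,1]$ with $\rho L'\sqrt\varepsilon\le\gamma/2$.

*Step 1: passage to a system with a single multiplier.* Near $(0,0)$, define the Lipschitzian mapping
$$\Psi_\varepsilon(w,\zeta)=\big(w-\rho(X_\varepsilon(w,\zeta)-\bar x),\ \zeta\big).$$
Given $(w^0,\zeta)$, take $u^0$ as in Lemma 3.5. The first components of $\Psi_\varepsilon(w,\zeta)$ and $\Psi(w,u^0)$ differ by at most $\frac\gamma2\|w-w^0\|$.

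By (I2) and (I3), the index of $\Psi_\varepsilon$ at $(w^0,\zeta)$ equals that of $\Psi$ at $(w^0,u^0)$, so it has sign $s$. Also, wherever $\Psi_\varepsilon$ is differentiable, the Jacobian of its first component in $w$ has an inverse of norm at most $2/\gamma$. By (I1), $\Psi_\varepsilon$ is coherent, and its index at the origin is $\pm d$.

Since $\Theta_\varepsilon$ is bi-Lipschitzian, the mapping
$$\Psi_\varepsilon\circ\Theta_\varepsilon(x,\mu)=\big(F(x)+Dg(x)^T\lambda,\ \ p-g(x)+\varepsilon(\lambda-\bar\lambda)\big),\qquad p=\pi(\mu),$$
is coherent near $(\bar x,\bar p+\bar\lambda)$, with index $\pm d$ at that point. It is a $C^1$ function of $(x,p,\lambda)$.

*Step 2: the factors of type (E2).* Let $\Xi$ map $C_i$ locally onto the cone $K$. For $p_i$ near $\bar p_i$, put $q=\Xi(p_i)$ and $\nu=\Xi'(p_i)^{-T}\lambda_i$. Then $\lambda_i\in N(C_i,p_i)$ if and only if $\nu\in N(K,q)$.

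Replace the variable $\mu_i$ by $\eta_i=q+\nu$. By Moreau's decomposition, $\nu=\Pi_i(\eta_i)$ and $q=\eta_i-\Pi_i(\eta_i)$, where $\Pi_i$ is the projection on the polar cone $K^\circ$. Thus the change of variable is locally bi-Lipschitzian, and $(p_i,\lambda_i)$ is a $C^1$ function of $(\eta_i,\Pi_i(\eta_i))$. The reference value of $\eta_i$ lies in $K^\circ$.

For the other factors, let $\eta_i=\mu_i$ and let $\Pi_i$ be the projection on $C_i$. Finally let $\eta_0=x$ and let $\Pi_0$ be the identity. The mapping of Step 1 becomes
$$G(\eta)=\Gamma(\eta,\Pi(\eta)),$$
where $\Gamma$ is $C^1$ and $\Pi=(\Pi_0,\dots,\Pi_r)$. It is coherent near the reference point $\bar\eta$, with index $\pm d$. Each block either satisfies $\Pi_i(\bar\eta_i)=\bar\eta_i$ or is of type (E3). Let $T$ be the set of blocks with $\Pi_i(\bar\eta_i)\ne\bar\eta_i$.

*Step 3: the factors of type (E3).* Let $E_1,E_2$ be the partial Jacobians of $\Gamma$ at $(\bar\eta,\Pi(\bar\eta))$. By Theorem 3.1(i) and (I1), the Jacobian of $G$ has a uniformly bounded inverse and a determinant of fixed sign at *every* point of differentiability. Passing to the limit, the matrices
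$$E_1+E_2\operatorname{diag}(\Delta_0,\dots,\Delta_r),\qquad\Delta_i\in\partial_B\Pi_i(\bar\eta_i),$$
have nonzero determinants of one sign.

For $i\in T$, fix $\Delta_i^0\in\partial_B\Pi_i(\bar\eta_i)$ and replace $\Delta_i$ by $\Delta_i+t_i(\Delta_i^0-\Delta_i)$. By (E3), the determinant is affine in each $t_i$. It has one strict sign at the vertices of the cube $[0,1]^T$, hence on the whole cube.

Let $\Pi^t$ be obtained from $\Pi$ by replacing $\Pi_i$ with $(1-t)\Pi_i+t\Delta_i^0$ for $i\in T$, and put
$$G_t(\eta)=E_1\eta+E_2\Pi^t(\eta),\qquad0\le t\le1 .$$
By the preceding paragraph and compactness, each $G_t$ is coherent near $\bar\eta$. The Lipschitz constant of $G_t-G_{t'}$ is $O(|t-t'|)$. So Theorem 3.1(i) and (I2) show that $i(G_t,\bar\eta)$ is locally constant in $t$, hence constant.

The difference $G-G_0$ is a constant plus $o(\|\eta-\bar\eta\|)$, so this common index is $\pm d$. On the other hand, $G_1$ is linear in the blocks of $T$. It therefore has the form considered in Theorem 3.1(iv), with the sets of these blocks replaced by whole spaces. Hence $d=1$.

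(ii) Assume the Aubin property. The proofs of (A.2) and (3.5) did not use finiteness, so both hold.

We show that $X$ is Lipschitzian. Let $y=(\alpha,w,u)$ and $y'=(\alpha',w',u')$ be near $\bar z$, and write $\Psi(y)=(\alpha,v,u)$. There is $x''\in S(\alpha',v,u')$ with $\|x''-X(y)\|\le\kappa'\|y-y'\|$. By Lemma 3.3(iii),
$$x''=X(\alpha',w'',u'),\qquad w''=w+\rho(x''-X(y)).$$
By (3.2), $\|x''-X(y')\|\le\|w''-w'\|$. Therefore
$$\|X(y)-X(y')\|\le(1+\kappa'+\rho\kappa')\,\|y-y'\| .$$

Next, for fixed $\alpha$ and $\varepsilon>0$, the mapping $\Theta_\varepsilon$ is bi-Lipschitzian, and it is directionally differentiable by (A.5). Its directional derivative is injective. The bounded difference quotients of its inverse in a given direction thus have a single cluster point. So $X_\varepsilon$ is directionally differentiable in $w$.

By Lemma 3.5, the difference quotients of $X(\alpha,\cdot,u^0)$ at $w^0$, in a unit direction, are eventually within $L'\sqrt\varepsilon$ of convergent ones. Since $\varepsilon$ is arbitrary, they converge.

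Thus, for fixed $\alpha$ and $u$, the mapping $w\mapsto w-\rho(X(\alpha,w,u)-\bar x)$ is Lipschitzian and directionally differentiable. Its inverse has the Aubin property by (3.5). By Theorem 3.1(iii), $\Psi$ is discrete near $\bar z$, so its fibers in a small closed ball are finite. Lemma 3.3(iii) now gives (c). ∎

**Proof of Corollary 2.3:** For $(\alpha,w,u)\in Y$, let
$$e_{\alpha,u}(w)=\min\Big\{f(x,\alpha)+\tfrac1{2\rho}\|w-\rho(x-\bar x)\|^2\ :\ x\in B,\ g(x,\alpha)+u\in C\Big\}.$$
The point $X(\alpha,w,u)$ is stationary for this problem, and the corresponding Lagrangian is strongly convex on $B$ by the choice of $\rho$. So this point is the minimizer. Since $X$ is continuous, $e_{\alpha,u}$ is $C^1$, and $\rho\nabla e_{\alpha,u}(w)$ is the middle component of $\Psi(\alpha,w,u)$.

For small $w$,
$$e_{\bar\alpha,0}(w)\ge f(X(\bar\alpha,w,0),\bar\alpha)\ge f(\bar x,\bar\alpha)=e_{\bar\alpha,0}(0).$$
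Since $\Psi$ is discrete, $0$ is an isolated critical point, and so it is a strict local minimum. At such a point the gradient of a $C^1$ function has index one (Amann [1982]). By (I3), $d=1$.

Let $O$ be a small closed ball around $0$. For $z$ near $\bar z$, the gradient of $e_{\alpha,u}(w)-\langle v,w\rangle/\rho$ is uniformly close to that of $e_{\bar\alpha,0}$ on $O$. This function therefore attains its minimum over $O$ in the interior, at its only critical point $v+\rho(x(z)-\bar x)$.

For feasible $x$ in a fixed small neighborhood of $\bar x$, the point $w=v+\rho(x-\bar x)$ lies in $O$, and
$$f(x,\alpha)-\langle v,x-\bar x\rangle-\tfrac1{2\rho}\|v\|^2\ \ge\ e_{\alpha,u}(w)-\tfrac1\rho\langle v,w\rangle .$$
At $x=x(z)$ there is equality and the right-hand side is minimal. So $x(z)$ minimizes the left-hand side. ∎

**Remark 3.6:** The projection is constant along normal rays. Hence $\Delta\lambda=0$ for every $\Delta\in\partial_B\pi(p+\lambda)$, and a planar set satisfies (E1) or (E3). If $C$ is a cone, homogeneity gives also $\Delta p=p$, and $p\perp\lambda$. So a cone in $\mathbb R^3$ satisfies (E1) if $\lambda=0$, (E2) if $p=0$, and (E3) otherwise.

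**Remark 3.7:** The following example shows that every $d$ occurs. A two-valued example in $\mathbb R^3$ is due to Ma and Sun [2026]. Let $n=d+1$ and, in polar coordinates on $\mathbb R^2$, let $\theta=r^2\cos n\varphi$. Its gradient is Lipschitzian, and
$$\nabla\theta=re^{i\varphi}(2\cos n\varphi-in\sin n\varphi),\qquad\det\nabla^2\theta=2(2-n^2)\cos^2n\varphi-n^2\sin^2n\varphi\le-4 .$$
So $\nabla\theta$ is coherent, with index $1-n=-d$ at the origin.

Choose $a$ so that $\theta+\frac a2\|\cdot\|^2$ is convex, and let $C\subset\mathbb R^3$ be its epigraph. For $x=(\xi,t)$, take $g(x)=x$, $f(x)=t-\frac a2\|\xi\|^2$ and $\bar x=0$. Write $v=(v',v_3)$, $u=(u',u_3)$ and $\eta=\xi+u'$. For small $v_3$, system (1.2) reads
$$(1-v_3)\nabla\theta(\eta)-av_3\eta=v'-au',\qquad t=\theta(\eta)+\tfrac a2\|\eta\|^2-u_3 .$$
The mapping $(\eta,v_3)\mapsto((1-v_3)\nabla\theta(\eta)-av_3\eta,\ v_3)$ is coherent near the origin, with index $-d$. By Lemma 3.2, assertion (b) holds, with $d$ distinct stationary points for almost every $z$. In particular, planar sets cannot be replaced by subsets of $\mathbb R^3$ in Theorem 2.2(i).
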